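# When Can Clusters Be Trimmed Without Correcting for Their Selection?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the cluster testing and trimming procedure of Benjamini and Heller, clusters of locations are tested first, and single locations are then tested within the rejected clusters. Both stages use the same data, so the p-values of the second stage are corrected for selection. We ask when the correction can be dropped. We consider $m$ clusters of $c$ independent normal observations each, with unit variance and non-negative means, and use the Benjamini-Hochberg procedure at both stages. If clusters are tested by their averages and trimmed at level $q_2$ without correction, then as $m$ and $c$ grow the worst-case false discovery rate (FDR) on locations is $\min(1,q_2m^{1/\sqrt c})+o(1)$. We then allow any cluster test that attains the asymptotic detection threshold of the average. Such a test can make the correction asymptotically unnecessary when $c/\log m\to\infty$, and also when $c/\log m\to0$, and we construct one for each case. In between, none can: if $c/\log m$ has a finite positive limit, the worst-case FDR tends to one for every such test. For the average we also give a finite-sample bound that allows unequal sizes and non-negative correlation within independent clusters.

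**Key words:** FDR, hierarchical testing, selective inference, circular analysis, combination of p-values, hypercontractivity.

## 1 Introduction

Suppose a signal is measured with noise at $mc$ locations, divided in advance into $m$ clusters of size $c$, and we want to find the locations where it is positive. Benjamini and Heller (2007) proposed to do this in two stages. The clusters are tested by their averages, using the procedure of Benjamini and Hochberg (1995) (BH). The rejected clusters are then trimmed: their locations are tested, and only the significant ones are reported.

A cluster is rejected partly because of the noise at its own locations. Benjamini and Heller therefore trim with p-values that are conditional on the rejection of the cluster. They also observe, in their Theorem 4.2, that for a given number of clusters the correction vanishes as $c\to\infty$, so that the ordinary p-values may be used.

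We ask how far this observation extends, for two reasons. (i) Uncorrected trimming occurs whenever regions are selected and their voxels are then examined on the same data, a practice criticized by Kriegeskorte et al. (2009). In such applications $m$ is large as well as $c$. (ii) The cluster test is ours to choose. If some test made the correction unnecessary at no cost in power, its list of clusters could be passed on for a routine follow-up analysis.

We answer the question for independent normal observations with non-negative means and clusters of equal size. Section 2 gives the definitions and the main theorem. In section 3 we find the exact asymptotic cost of ignoring selection by the average. As $m$ and $c$ grow, the worst-case FDR is the nominal level multiplied by $m^{1/\sqrt c}$, up to the ceiling of one. The cluster size must therefore be much larger than $(\log m)^2$.

Other tests do better, but not monotonically in the cluster size. In section 4 we give two tests that have the asymptotic detection threshold of the average and asymptotically need no correction. One is for $c$ much larger than $\log m$, and the other is for $c$ much smaller than $\log m$. In section 5 we show that the gap between them cannot be closed. When $c$ is proportional to $\log m$, every test with that detection threshold has a worst-case FDR that tends to one.

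Earlier work has mostly concerned how to correct. Benjamini and Bogomolov (2014) multiply the testing level by the fraction of families selected, and control an average error rate over these families. Heller et al. (2018) and Heller et al. (2019) construct exact conditional p-values after an aggregate test. The latter also note that ordinary p-values become valid when a fixed non-null effect makes selection certain. The p-filter of Barber and Ramdas (2017) controls the FDR on both clusters and locations, but it reports only locations that BH on the entire data would report. No correction is needed if the selection statistic is independent of the test statistic under the null (Bourgon et al., 2010; Guo and Romano, 2017), which is not so for a cluster average and one of its terms. We know of no earlier result that identifies, uniformly over signals, the cluster sizes at which a powerful aggregate test can be followed by uncorrected testing.

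## 2 Ignorable and Efficient Cluster Tests

Following Benjamini and Heller, we call a location an element. The data are independent variables

$$X_{ei}\sim N(\mu_{ei},1),\qquad \mu_{ei}\ge0,\qquad e=1,\dots,c,\quad i=1,\dots,m. \tag{1}$$

Element $e$ of cluster $i$ is null if $\mu_{ei}=0$. Its ordinary p-value is $p_{ei}=\tilde\Phi(X_{ei})$, where $\tilde\Phi=1-\Phi$ is the right tail of the standard normal distribution. Write $X_i$ for the data of cluster $i$, and $P_a$ for the law of a cluster all of whose means equal $a$.

A *cluster test* is a measurable function $\psi:\mathbb R^c\to[0,\infty)$ with $P_0(\psi\le u)\le u$ for all $u$. It gives cluster $i$ the p-value $p_i=\psi(X_i)$, and it may depend on $m$ and $c$. It is *monotone* if it is non-increasing in each coordinate. The levels $q_1,q_2\in(0,1)$ are fixed throughout.

**Procedure 2.1.** *Testing with uncorrected trimming:*

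1. *Apply BH at level $q_1$ to $p_1,\dots,p_m$. Let $S$ be the set of selected (rejected) clusters, and $R=|S|$.*
2. *Apply BH at level $q_2$ to the $N=Rc$ ordinary p-values $p_{ei}$, $i\in S$. Retain the rejected elements.*

Let $K$ be the number of retained elements and $V$ the number of these that are null. The FDR on elements and its worst case are

$$\mathrm{FDR}_e=E\left[\frac{V}{\max(K,1)}\right],\qquad \mathrm{FDR}^*=\sup_{\mu\ge0}\mathrm{FDR}_e .$$

Limits are taken as $m\to\infty$, with $c$ depending on $m$.

**Definition 2.1.** *A sequence of cluster tests is ignorable if $\limsup\mathrm{FDR}^*\le q_2$.*

A test that never rejects is ignorable, so we also need a requirement on power.

**Definition 2.2.** *A sequence of cluster tests is efficient if, for every $0<\beta<1$ and $b>1$,*

$$P_a(\psi\le m^{-\beta})\to1\qquad\text{when } a=b\sqrt{2\beta\log m/c}. \tag{2}$$

The level $m^{-\beta}$ is the order of the BH threshold when $m^{1-\beta}$ clusters are discovered. The test based on the average is efficient, and by the Neyman-Pearson lemma no test satisfies (2) with $b<1$. Efficiency thus asks for the detection threshold of the average, to first order, on homogeneous clusters.

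**Theorem 2.1.** *Assume model (1), and let $c/\log m\to\kappa\in[0,\infty]$. A sequence of cluster tests that is both efficient and ignorable exists if and only if $\kappa=0$ or $\kappa=\infty$. If $0<\kappa<\infty$, every efficient sequence has $\mathrm{FDR}^*\to1$.*

The theorem follows from theorems 4.1, 4.2 and 5.1 below.

## 3 Testing Clusters by Their Averages

The first two results of this section hold in a wider model. The clusters are independent, with sizes $c_i$ and total size $n$. Each $X_i$ is multivariate normal with non-negative means, unit variances and non-negative correlations. The testing stage is the size weighted procedure of Benjamini and Hochberg (1997), which selects the largest set $A$ such that

$$\max_{i\in A}p_i\le \frac{q_1}{n}\sum_{i\in A}c_i. \tag{3}$$

For equal sizes this is BH. The trimming stage applies BH to all the elements of the selected clusters.

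The following lemma combines the usual proof of FDR control under positive dependence (Benjamini and Yekutieli, 2001) with the conditioning used by Heller et al. (2018, 2019).

**Lemma 3.1.** *In the wider model, let $A$ be a non-empty set with $P(S=A)>0$. Put $N=\sum_{i\in A}c_i$, $u=q_1N/n$ and $t=q_2/N$.*

1. *Given $S=A$, the vectors $X_i$, $i\in A$, are independent, and each has its original law conditioned on $p_i\le u$.*
2. *If the cluster tests are monotone, then*
$$E\left[\frac V{\max(K,1)}\,\Big|\,S=A\right]\le\sum_{i\in A}\ \sum_{e:\,\mu_{ei}=0}P(p_{ei}\le t\mid p_i\le u).$$
3. *Suppose in addition that the elements are independent. Call a null element dispensable if $p_i\le u$ would hold whatever its value. The dispensable elements contribute at most $q_2$ to the left side above.*

*Proof.* The event $S=A$ says that $A$ satisfies (3) and no strict superset does. Once $p_i\le u$ for all $i\in A$, whether a superset satisfies (3) depends only on the clusters outside $A$. This proves part 1.

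Fix a null element $e$ of a cluster $i\in A$. Condition on $S=A$, on the other clusters, and on the residuals of $X_i$ after regression on $X_{ei}$. All coordinates of $X_i$ are now non-decreasing functions of $X_{ei}$. Hence $p_{ei}$ is uniform on some interval $(0,w)$, and on this interval $K$ is a non-increasing function of $p_{ei}$.

If the element is retained for no value in $(0,w)$, it contributes nothing. Otherwise let $K^*$ be the smallest value of $K$ at which it is retained. Retention with $K=K^*$ requires $p_{ei}\le tK^*$, and retention with a larger $K$ requires a still smaller $p_{ei}$. So the conditional contribution of the element is at most

$$\frac1{K^*}\min\left(\frac{tK^*}{w},1\right)\le\min\left(\frac tw,1\right).$$

The right side is the conditional probability that $p_{ei}\le t$. Averaging and summing gives part 2.

For independent elements, dispensability is determined by the conditioning variables and implies $w=1$. The dispensable elements therefore contribute at most $Nt=q_2$. □

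**Theorem 3.1.** *In the wider model, let $p_i=\tilde\Phi(\bar X_i/\sigma_i)$, where $\sigma_i$ is the standard deviation of the cluster average $\bar X_i$. Let $\rho=\max_{e,i}\operatorname{corr}(X_{ei},\bar X_i)$. Then*

$$\mathrm{FDR}_e\le q_2\left(\frac n{q_1q_2}\right)^{\rho/(1+\rho)}.$$

*Proof.* For a null element, $P(p_{ei}\le t\mid p_i\le u)$ is largest when $E\bar X_i=0$ (Benjamini and Heller, Lemma A.3). Indeed, raising this mean lowers the threshold for the centered average, in which $X_{ei}$ is stochastically increasing.

We use Gaussian hypercontractivity in the following form (Nelson, 1973; O'Donnell, 2014, chapter 11). If $(Y,Z)$ is standard bivariate normal with correlation in $[0,\rho]$, then

$$P(Y\in B,\,Z\in B')\le\{P(Y\in B)P(Z\in B')\}^{1/(1+\rho)}.$$

Each term in part 2 of lemma 3.1 is thus at most $t(tu)^{-\rho/(1+\rho)}$. There are at most $N=q_2/t$ terms, and $tu=q_1q_2/n$ whichever set was selected. □

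Consequently, trimming at level $q_2=q^{1+\rho}(q_1/n)^\rho$ controls $\mathrm{FDR}_e$ at level $q$. In model (1) we have $\rho=1/\sqrt c$, and the bound is asymptotically attained.

**Theorem 3.2.** *Assume model (1), and test the clusters by their averages. If $m\to\infty$ and $c\to\infty$, then*

$$\mathrm{FDR}^*-\min\left(1,\,q_2\,m^{1/\sqrt c}\right)\to0 .$$

*In particular, when $c\to\infty$ the average is ignorable if and only if $c/(\log m)^2\to\infty$.*

The proof is in appendix A.1. The exponent can be understood as follows. If $R$ clusters barely pass the testing stage, each of their elements is shifted by about $\sqrt{2\log(m/R)/c}$. The trimming stage looks at values near $\sqrt{2\log R}$. Tail probabilities there are multiplied by the exponential of the product of these two numbers. The product is largest at $R=\sqrt m$, where it equals $\log m/\sqrt c$.

Benjamini and Heller trim with the adaptive procedure of Benjamini et al. (2006), which retains everything that BH retains at level $q_2/(1+q_2)$. Our lower bound applies to it with this level in place of $q_2$. Its worst-case FDR with uncorrected p-values therefore tends to one if $c\to\infty$ and $c=o((\log m)^2)$.

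## 4 Cluster Tests That Need No Correction

The average fails between $\log m$ and $(\log m)^2$ because it rewards one extreme element without limit. For large clusters it is enough to cap this reward. That limiting the influence of each observation permits reuse of the data is a familiar idea from adaptive data analysis (Dwork et al., 2015).

**Procedure 4.1.** *The capped average test: Let $M=(c/\log m)^{1/4}$, $g(x)=\min(x,M)$, and $g_0=Eg(Z)$ for a standard normal $Z$. Put*

$$U(x)=\sum_{e=1}^c\{g(x_e)-g_0\},\qquad \psi(x)=\exp\left\{-\frac{\max(U(x),0)^2}{2c}\right\}.$$

**Theorem 4.1.** *Procedure 4.1 is a cluster test. In model (1), if $c/\log m\to\infty$, it is efficient and ignorable.*

The proof is in appendix A.2.

For small clusters we take the opposite approach. The signal in (2) now diverges at each element. The test can therefore afford to use an element only if that element is convincing by itself.

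For a non-empty set $B$ of elements in a cluster, let $F_B$ be Fisher's combined p-value. This is the probability that a Gamma$(|B|,1)$ variable exceeds $\sum_{e\in B}\log(1/p_e)$, where $p_e=\tilde\Phi(x_e)$.

**Procedure 4.2.** *The penalized Fisher test with parameter $\lambda\ge4$: Let*

$$\tau_j=\left(\frac j{3c}\right)^\lambda,\qquad \omega_k=\tau_1\cdots\tau_k,\qquad \psi(x)=\min_{B\ne\emptyset}\frac{F_B}{\omega_{|B|}}.$$

For each size $k$ the minimum is attained at the $k$ smallest p-values, so only $c$ sets need to be examined. The test is a relative of the truncated and rank truncated products of Zaykin et al. (2002) and Yu et al. (2009). Its penalty has the shape of the one studied by Abramovich et al. (2006).

**Theorem 4.2.** *Procedure 4.2 is a cluster test. In model (1) it has the following properties.*

1. *For all $m$ and $c$, if $3^\lambda\ge4/q_2$ then*
$$\mathrm{FDR}^*\le q_2+\frac{9+\log_3\lambda}{\lambda}.$$
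2. *Under the same condition, the clusters that retain at least one element have FDR on clusters at most $q_1$. Here a cluster is null if all its elements are.*
3. *If $c/\log m\to0$ and $\lambda=\sqrt{\log m/c}$, the test is ignorable and efficient. Moreover, for $0<\beta<1$ and $b>1$, the probability that $\psi\le m^{-\beta}$ tends to one for every sequence of non-negative mean vectors with Euclidean norm at least $b\sqrt{2\beta\log m}$.*

The proof is in appendix A.3. The threshold in part 3 is, to first order, that of the most powerful test for a known mean vector. If a fraction $h$ of the cluster has mean $\mu$, this test is governed by $\mu\sqrt{hc}$, whereas the average is governed by $\mu h\sqrt c$. For small clusters, then, the test that removes the correction also has a lower detection threshold on partly active clusters.

Part 2 is of separate interest. Trimming can remove whole clusters, and the original procedure has no guarantee for the clusters that remain.

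## 5 Clusters of Intermediate Size

When $c$ is proportional to $\log m$, the signal in (2) neither vanishes nor diverges. An efficient test must then select clusters that are moderately raised throughout. Among $m$ clusters, noise alone produces many such clusters. A very faint signal in a few of their elements can tip the testing stage into selecting them, and uncorrected trimming then retains their null elements.

The next theorem shows that no design of the cluster test avoids this. It assumes neither monotonicity nor symmetry.

**Theorem 5.1.** *Assume model (1), let $c/\log m\to\kappa\in(0,\infty)$, and let $0<\epsilon<1$. There exist $\beta\in(0,1)$ and $b>1$, depending only on $\kappa,\epsilon,q_1,q_2$, with the following property. Every sequence of cluster tests that satisfies (2) for this single pair $(\beta,b)$ has $\liminf\mathrm{FDR}^*\ge1-\epsilon$.*

The proof is in appendix A.4. Since $b>1$, an ignorable test must lose a fixed factor in signal strength at some sparsity level. Since $q_1$ and $q_2$ are arbitrary, lowering either level by a constant factor does not rescue an efficient test.

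## 6 Discussion

In model (1), with $m$ and $c$ both growing, the results can be summarized by the limit of the worst-case FDR.

| Cluster size | Average | Best efficient test |
|---|---|---|
| $c\ll\log m$ | $1$ | at most $q_2$ |
| $c\sim\kappa\log m$, $0<\kappa<\infty$ | $1$ | $1$ |
| $\log m\ll c\ll(\log m)^2$ | $1$ | at most $q_2$ |
| $c\sim(\log m/\gamma)^2$, $0<\gamma<\infty$ | $\min(1,q_2\exp\gamma)$ | at most $q_2$ |
| $c\gg(\log m)^2$ | $q_2$ | at most $q_2$ |

Clusters of about ten voxels, as in the example of Benjamini and Heller, are comparable in size to $\log m$ for any realistic $m$. To the extent that the asymptotics are a guide, such applications lie in the range where the correction cannot be designed away. Theorem 5.1 concerns uncorrected trimming only, and does not restrict methods based on conditional p-values.

Our results have limitations. The constants in theorem 4.2 are too large for practical calibration, and we have not studied the two new tests numerically. Only theorem 3.1 covers unequal sizes and correlated noise, and it still requires independent clusters.

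It would also be interesting to know the exact loss of efficiency at a finite $\kappa$. Theorem 5.1 shows that it is positive. Procedure 4.2 with a large fixed $\lambda$ comes within any given margin of $q_2$, and by (8) below it satisfies (2) for a sufficiently large constant $b$. We do not know the best constant.

## A Appendix: Proofs of Theorems

Write $u_r=q_1r/m$ and $t_r=q_2/(rc)$. "With high probability" means with probability tending to one. Besides Hoeffding's inequality, we use the following two bounds (see Boucheron et al., 2013).

- An $L$-Lipschitz function of a standard normal vector exceeds its mean by $y>0$ with probability at most $\exp(-y^2/2L^2)$.
- If $Y$ is binomial with mean at most $\theta l$, where $\theta<1$, then
$$P(Y\ge l)\le\{\theta\exp(1-\theta)\}^l. \tag{4}$$

Lower bounds are proved by drawing the means at random, since $\mathrm{FDR}^*$ is at least any average of $\mathrm{FDR}_e$.

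### A.1 Proof of theorem 3.2

Passing to a subsequence, assume that $\log m/\sqrt c\to\gamma\in[0,\infty]$. Theorem 3.1 gives $\limsup\mathrm{FDR}^*\le\min(1,q_2\exp\gamma)$. It remains to prove the matching lower bound.

Give one element of each cluster a mean that tends to infinity, with $m$ and $c$ held fixed. In the limit all clusters are selected, and the procedure is BH on the entire data, with FDR $q_2(1-1/c)$. This settles the case $\gamma=0$.

Let $\gamma>0$, so that $c=m^{o(1)}$. Put

$$s=\sqrt{\log m},\qquad \delta=\frac{\log(1/q_1)}{s},\qquad k=\lceil\sqrt c\,\rceil,\qquad \nu=\frac{\delta\sqrt c}{k}\le\delta.$$

Independently in each cluster, give the mean $\nu$ to a uniformly chosen set of $k$ elements, and leave the others null. The statistics $Z_i=\sqrt c\,\bar X_i$ are then independent $N(\delta,1)$ variables. We use repeatedly that $\tilde\Phi(z-d)/\tilde\Phi(z)\to\exp v$ when $z\to\infty$ and $zd\to v$.

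**1. The number of selected clusters satisfies $\log R/\log m\to1/2$ in probability.** Let $z_l=\tilde\Phi^{-1}(u_l)$ and $H(z)=\tilde\Phi(z-\delta)/\tilde\Phi(z)$, an increasing function of $z$. The number of $p_i$ that are at most $u_l$ is binomial with mean $q_1H(z_l)\,l$. For $l=\lceil m^\alpha\rceil$ with $0<\alpha<1$,

$$q_1H(z_l)\to q_1^{\,1-\sqrt{2(1-\alpha)}}.$$

If $\alpha<1/2$ the limit exceeds one, so $R\ge m^\alpha$ with high probability. If $\alpha>1/2$ the limit is below one, and $q_1H(z_l)$ only decreases for larger $l$. Summing (4) over $l\ge m^\alpha$ then shows that $R<m^\alpha$ with high probability.

**2. The average of $\mathrm{FDR}_e$ is at least $P(K\ge1)-o(1)$.** Given the data, the signal set of cluster $i$ equals a given $k$-set $B$ with probability proportional to $\exp(\nu\sum_{e\in B}X_{ei})$. Let $\pi_e$ be the conditional probability that element $e$ is non-null. Exchanging $e$ and $f$ shows that

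$$\pi_e\le\exp(\nu|X_{ei}-X_{fi}|)\,\pi_f,$$

and $\sum_f\pi_f=k$. With high probability all $mc$ observations lie in $[-2s,2s]$, and then every $\pi_e$ is at most $q_1^{-4}k/c\to0$. The retained set is a function of the data, so the claim follows.

**3. A selected cluster contains a small p-value too often.** Fix $0<\gamma'<\gamma$ and $0<\theta<\min(1,q_2\exp\gamma')$. Condition on $S=A$, where $|A|=r=m^{1/2+o(1)}$. As in part 1 of lemma 3.1, the selected clusters are independent and identically distributed. Let $G$ be the distribution function of the smallest element p-value in one of them. We claim that for each fixed $j$ and large $m$,

$$G(jt_r)\ge j\theta/r. \tag{5}$$

The noise in a selected cluster is standard normal, conditioned on its standardized average being at least $z_r-\delta$. Its deviations from that average are unaffected by the conditioning. We can therefore construct an unconditioned standard normal vector $Y$ with the same deviations. With $\xi=\sum_eY_e/\sqrt c$,

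$$X_{ei}\ge Y_e+(z_r-\delta-\xi)/\sqrt c\qquad\text{for all }e.$$

Now $z_r\sim s$ and $\gamma'\sqrt c/s^2\to\gamma'/\gamma<1$. Hence there is $\eta>0$ such that, for large $m$, the event $\xi\le\eta s$ implies $X_{ei}\ge Y_e+\gamma'/s$ for all $e$.

Put $x=\tilde\Phi^{-1}(jt_r)-\gamma'/s$. Then $x\sim s$ and $c\tilde\Phi(x)\sim jq_2\exp(\gamma')/r\to0$. Moreover,

$$G(jt_r)\ge P(\max_eY_e\ge x)-c\,P(Y_1\ge x,\ \xi>\eta s).$$

The first term is $(1-o(1))c\tilde\Phi(x)$. Given $Y_1\ge x$, we have $\xi=Y_1/\sqrt c+O_p(1)=o_p(s)$, so the second term is $o(c\tilde\Phi(x))$. This proves (5).

**4. Conclusion.** We have $K\ge1$ whenever, for some $j$, at least $j$ of the $r$ cluster minima are at most $jt_r$. Let $U_{(1)}\le\dots\le U_{(r)}$ be uniform order statistics. By (5), for every fixed $J$ and large $m$,

$$P(K\ge1\mid S=A)\ge P\big(U_{(j)}\le j\theta/r\text{ for some }j\le J\big).$$

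With $J=r$ the right side would equal $\theta$ exactly (Simes, 1986). By (4), dropping the indices $j>J$ costs at most $\sum_{j>J}\{\theta\exp(1-\theta)\}^j$, which tends to zero as $J\to\infty$.

Steps 1 and 2 now give $\liminf\mathrm{FDR}^*\ge\theta$. Letting $\theta$ and $\gamma'$ increase to their upper limits completes the proof. □

Step 2 holds for any trimming rule. This justifies the remark on the adaptive procedure in section 3.

### A.2 Proof of theorem 4.1

The function $U$ is $\sqrt c$-Lipschitz and has mean zero under $P_0$. For $u<1$,

$$\{\psi\le u\}=\{U\ge\sqrt{2c\log(1/u)}\},$$

so $\psi$ is a cluster test. It is clearly monotone. For $a\ge0$, under $P_a$,

$$E\,U=c\int_0^a\Phi(M-v)\,dv,\qquad \operatorname{Var}U\le c. \tag{6}$$

In (2) we have $a\to0$ and $M\to\infty$, so $E\,U=(b-o(1))\sqrt{2\beta c\log m}$. Efficiency follows from Chebyshev's inequality.

For ignorability, put $\ell=\log(m/q_1)$ and $D=\sqrt{c\ell}$. Fix a cluster with arbitrary non-negative means, a null element $e$ in it, and $u\in[q_1/m,q_1]$. Let $y=\sqrt{2c\log(1/u)}\le\sqrt2D$, and define

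$$f(v)=P\Big(v+\sum_{e'\ne e}g(X_{e'i})\ge cg_0+y\Big).$$

The function $f$ is non-decreasing. Since $g(X_{ei})\le M$ always, and $g(X_{ei})\ge-M$ with probability $\Phi(M)$,

$$P(p_{ei}\le t\mid p_i\le u)\le\frac{t\,f(M)}{\Phi(M)\,f(-M)}. \tag{7}$$

Because $g$ is concave, the inequality that defines $f$ describes a convex set in $v$ and the observations jointly. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $f$ is log-concave. Consequently

$$\log\frac{f(M)}{f(-M)}\le\frac{2M}{D}\log\frac{f(-M)}{f(-M-D)}\le\frac{2M}D\log\frac1{f(-M-D)}.$$

Lowering all the means to zero can only decrease $f$. Also $M=o(D)$. Hence for large $m$,

$$f(-M-D)\ge P_0(U\ge y+2M+D)\ge P_0(U\ge3D).$$

Take $a=8\sqrt{\ell/c}$, which is below $M$ for large $m$. By (6), $U$ has mean at least $4D$ under $P_a$, and so $P_a(U\ge3D)\ge1-1/\ell\ge1/2$. The Cauchy-Schwarz inequality gives $P_a(A)^2\le P_0(A)\exp(ca^2)$ for every event $A$. Thus

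$$P_0(U\ge3D)\ge\tfrac14\exp(-64\ell).$$

It follows that $\log\{f(M)/f(-M)\}=O(M\sqrt{\ell/c})\to0$, uniformly in the means and in $u$. The right side of (7) is therefore $t(1+o(1))$, and part 2 of lemma 3.1 gives $\mathrm{FDR}^*\le q_2(1+o(1))$. □

### A.3 Proof of theorem 4.2

We use $\binom ck\le(3c/k)^k$ and $\omega_k\le\tau_k^k$. Since $\lambda\ge4$, the union bound gives

$$P_0(\psi\le u)\le u\sum_{k=1}^c\Big(\frac k{3c}\Big)^{(\lambda-1)k}\le u\sum_{k\ge1}27^{-k}=\frac u{26}.$$

So $\psi$ is a cluster test. It is monotone and symmetric in the elements.

Consider a cluster with $p_i\le u<1$. Call $B$ a *witness* if $F_B\le u\omega_{|B|}$. Let $k_i$ be the smallest size of a witness. The $k_i$ elements with the smallest p-values form a witness, which we call the *core*. For a selected cluster, the core is taken at $u=u_R$. Every null element outside the core is dispensable, so by part 3 of lemma 3.1 these elements contribute at most $q_2$ to $\mathrm{FDR}_e$. It remains to treat the cores.

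**Lemma A.1.** *If $3^\lambda\ge4/q_2$, at least $R/2$ of the selected clusters retain their entire core. In particular $K\ge R/2$.*

*Proof.* Let $W$ be a core of size $k$ and let $e\in W$. Set $F_\emptyset=\omega_0=1$. The definition of Fisher's p-value gives $F_W\ge p_eF_{W\setminus e}$, and minimality gives $F_{W\setminus e}>u\omega_{k-1}$. Hence $p_e<\omega_k/\omega_{k-1}=\tau_k$.

Let $n_j$ be the total size of the cores of size at most $j$. All these $n_j$ p-values are below $\tau_j$, so they are all retained if $\tau_j\le q_2n_j/(Rc)$. Let $j^*$ be the largest $j\le c$ for which this inequality holds, with $j^*=0$ if there is none. For $j>j^*$,

$$n_j<\frac{Rc\,\tau_j}{q_2}\le\frac{R\,3^{-\lambda}j^2}{q_2c}.$$

If $j^*=c$ we are done. Otherwise, by summation by parts, the number of cores larger than $j^*$ is

$$\sum_{j=j^*+1}^c\frac{n_j-n_{j-1}}j\le\frac{n_c}c+\sum_{j=j^*+1}^{c-1}\frac{n_j}{j(j+1)}\le\frac{2R\,3^{-\lambda}}{q_2}\le\frac R2 .\qquad\square$$

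Let $\delta=(1+\log_3\lambda)/\lambda$. Call a core *bad* if more than a fraction $\delta$ of its elements are null. Let $D_i(u)=k_i$ if $p_i\le u$ and the core at level $u$ is bad, and let $D_i(u)=0$ otherwise.

**Lemma A.2.** *For each fixed $0<u<1$, $\ E\,D_i(u)\le(2/\lambda)\{u+P(p_i\le u)\}$.*

*Proof.* We first show that for any fixed non-empty set $B_1$, the variable $F_{B_1}$ has a non-increasing density. Under the null, $(\log(1/p_e))_{e\in B_1}$ has the law of $\Gamma\cdot(d_e)$, where $\Gamma$ is a Gamma variable and $(d_e)$ is an independent Dirichlet vector. Each $p_e$ has a non-increasing density $f_e$. At the value of $F_{B_1}$ that corresponds to $\Gamma=y$, the density of $F_{B_1}$ is

$$E\prod_{e\in B_1}f_e(\exp(-yd_e)).$$

This is non-decreasing in $y$, and $F_{B_1}$ is decreasing in $y$.

Now fix a set $B$ of size $k$ with $k_0>\delta k$ null elements, and let $B_1$ be its non-null part. Suppose first that $B_1$ is not empty. Put $v=u\omega_{k-k_0}$ and $v'=u\omega_k$. If $B$ is the core, then $F_B\le v'$ and $F_{B_1}>v$.

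On $(v,1)$ the density of $F_{B_1}$ is at most $P(F_{B_1}\le v)/v$. The variable $F_B$ is a function of $F_{B_1}$ and of the independent null p-values in $B$, and it would be uniform if $F_{B_1}$ were uniform. Therefore

$$P(F_B\le v',\ F_{B_1}>v)\le\frac{v'}v\,P(F_{B_1}\le v)\le\tau_k^{k_0}\,P(p_i\le u).$$

If $B_1$ is empty, the probability that $B$ is the core is at most $u\omega_k\le u\tau_k^k$.

In both cases the probability is at most $\tau_k^{\delta k}\{u+P(p_i\le u)\}$. Finally,

$$\binom ck\tau_k^{\delta k}\le\Big(\frac k{3c}\Big)^{k\log_3\lambda}\le\lambda^{-k},\qquad \sum_{k\ge1}k\lambda^{-k}=\frac{\lambda}{(\lambda-1)^2}\le\frac2\lambda.\qquad\square$$

**Proof of part 1.** Let $R^{(i)}$ be the number of clusters selected when $p_i$ is replaced by zero. It is independent of $X_i$. Cluster $i$ is selected exactly when $p_i\le u_{R^{(i)}}$, and in that case $R=R^{(i)}$. Lemma A.2 therefore gives, with empty sums equal to zero,

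$$E\sum_{i\in S}\frac{D_i(u_R)}R=\sum_{i=1}^mE\,\frac{D_i(u_{R^{(i)}})}{R^{(i)}}\le\frac2\lambda\sum_{i=1}^m\left\{\frac{q_1}m+E\,\frac{I_{\{i\in S\}}}{R^{(i)}}\right\}\le\frac4\lambda .$$

Let $\mathcal G$ record the ordered values within every cluster, but not which element took which value. It determines $S$, $K$, the sizes $k_i$, and the number $k_i'\le k_i$ of retained core elements in each selected cluster.

Given $\mathcal G$, an assignment of values to elements has probability proportional to $\exp(\sum_e\mu_{ei}x_e)$. If a null element has a larger value than a non-null one, exchanging their values increases this probability. Hence the conditional probability that the $j$-th smallest p-value of a cluster is null is non-decreasing in $j$.

The retained core elements occupy the first $k_i'$ positions. The conditional expected number of nulls among them is thus at most $k_i'/k_i$ times that in the whole core, and so at most

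$$\delta k_i'+E[D_i(u_R)\mid\mathcal G].$$

Sum over $i\in S$ and divide by $K$. Since $\sum_ik_i'\le K$ and $K\ge R/2$, the cores contribute at most $\delta+8/\lambda$ to $\mathrm{FDR}_e$. Adding the contribution $q_2$ from outside the cores proves part 1.

**Proof of part 2.** Since $P_0(\psi\le u)\le u/26$, the same argument with $R^{(i)}$ shows that the expected proportion of null clusters in $S$ is at most $q_1/26$. By lemma A.1, trimming at most doubles this proportion.

**Proof of part 3.** Ignorability follows from part 1, because $\lambda\to\infty$. For power, take $B$ to be the whole cluster. We have $\log(1/\omega_c)=\lambda\log\{(3c)^c/c!\}\le3\lambda c$ and $\log(1/\tilde\Phi(x))\ge x_+^2/2$. The exponential Markov bound for the Gamma distribution then gives, for $0<\theta<1$,

$$\log\psi(X_i)\le3\lambda c+c\log\frac1{1-\theta}-\frac\theta2\,\|(X_i)_+\|^2. \tag{8}$$

The first two terms are $o(\log m)$. Since $\mu_i\ge0$,

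$$\|(X_i)_+\|\ge\|\mu_i\|-\|X_i-\mu_i\|\ge(b-o_p(1))\sqrt{2\beta\log m}.$$

Choosing $\theta$ with $\theta b^2>1$ completes the proof. □

### A.4 Proof of theorem 5.1

Let $a=\kappa^{-1/2}$, so that $\log m=(a^2+o(1))c$. Let $C=2+4a$ and $\mathcal B=\{x:\|x\|\le C\sqrt c\}$. By Gaussian concentration, a cluster with means in $[0,1+2a]$ falls outside $\mathcal B$ with probability at most $\exp(-2a^2c)=o(1/m)$.

Choose constants in the following order.

- Choose $x_0$ so that $\tilde\Phi(x_0)\le q_2\theta$, where $\theta_0=\tfrac12\tilde\Phi(x_0-a/2)$ and $\theta=(1-q_1)\theta_0/3$. This is possible because $\tilde\Phi(x-a/2)/\tilde\Phi(x)\to\infty$.
- Choose $0<\eta<a/8$ with $4a\eta<\theta_0^2$. Put $\beta=(a+2\eta)^2/(2a^2)<1$.
- Choose $0<h<1$ with $2h^{\epsilon\theta}<\exp(-a^2)$.
- Choose $0<\nu<1$ with $C^2\nu\le h\eta/2$ and $2C\nu<\theta_0^2$. Put $\zeta=h\nu\eta/2$.
- Choose $b>1$ with $b(a+2\eta)<2a$ and $(b^2-1)(a+2\eta)^2<\zeta$.

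None of these depends on the test. Note that

$$m^{-\beta}=\exp\{-((a+2\eta)^2/2+o(1))c\}.$$

Draw the clusters independently. A cluster is entirely null with probability $1-\pi$, where $\pi=\exp(-h\nu ac)$. Otherwise each of its elements independently has mean $\nu$ with probability $h$, and is null with probability $1-h$. Relative to $P_0$, the data of a cluster have density $1-\pi+\pi L$, where

$$L(x)=\prod_{e=1}^c(1-h+h\exp y_e),\qquad y_e=\nu x_e-\nu^2/2.$$

Jensen's inequality and Hoeffding's lemma give $hy\le\log(1-h+h\exp y)\le hy+y^2/8$. On $\mathcal B$ we have $\sum_ey_e^2\le(C+\tfrac12)^2\nu^2c$, and therefore

$$|\log(\pi L(x))-h\nu c(\bar x-a)|\le C^2\nu^2c\le\zeta c .$$

Thus, for $x\in\mathcal B$,

$$\pi L\ge\exp(\zeta c)\ \text{ if }\bar x\ge a+\eta,\qquad \pi L\le\exp(-\zeta c)\ \text{ if }\bar x\le a-\eta,\qquad \pi L\le\exp(2C\nu c)\ \text{ always}. \tag{9}$$

With high probability all $m$ clusters lie in $\mathcal B$.

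**1. Many clusters are selected.** The common mean in (2) is $a_m=b\sqrt{2\beta\log m/c}$, which tends to $b(a+2\eta)$. Let

$$A=\{\psi\le m^{-\beta}\}\cap\mathcal B\cap\{|\bar x-a_m|\le c^{-1/4}\}.$$

By (2), $P_{a_m}(A)\to1$. On $A$ the likelihood ratio of $P_{a_m}$ to $P_0$ is $\exp\{(b^2(a+2\eta)^2/2+o(1))c\}$. By the choice of $b$, for large $m$,

$$P_0(A)\ge m^{-\beta}\exp(-\zeta c/2).$$

Also $\bar x\ge a+\eta$ on $A$. By (9), each cluster has $p_i\le m^{-\beta}$ with probability at least $m^{-\beta}\exp(\zeta c/2)$. With high probability at least $\lceil m^{1-\beta}/q_1\rceil$ clusters do so, and then $R\ge m^{1-\beta}$.

**2. A fixed fraction of the selected clusters have a high average.** Call a cluster *low* if it lies in $\mathcal B$ and $\bar x<a-\eta$. By (9) and the validity of $\psi$, a cluster is low and has $p_i\le u_l$ with probability at most $\{1+\exp(-\zeta c)\}u_l$. The number of such clusters is binomial with mean at most $(1+o(1))q_1l$, uniformly in $l$.

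Summing (4) over $l\ge m^{1-\beta}$ shows that, with high probability, this number is at most $(1+q_1)l/2$ for all such $l$. In particular, at most $(1+q_1)R/2$ of the selected clusters are low.

**3. A high average rarely comes from only a few large elements.** Call a cluster *thin* if it lies in $\mathcal B$, has $\bar x\ge a-\eta$, and has fewer than $\theta_0c$ coordinates above $x_0$.

Under $P_{a-\eta}$ each coordinate exceeds $x_0$ with probability at least $2\theta_0$. By Hoeffding's inequality, the probability of being thin is then at most $\exp(-2\theta_0^2c)$. On $\{\bar x\ge a-\eta\}$, the likelihood ratio of $P_0$ to $P_{a-\eta}$ is at most $\exp\{-(a-\eta)^2c/2\}$. Together with (9), this bounds the expected number of thin clusters by

$$2m\exp\left\{\left(2C\nu-2\theta_0^2-\tfrac12(a-\eta)^2\right)c\right\}.$$

This is $o(m^{1-\beta})$, because

$$\tfrac12\{(a+2\eta)^2-(a-\eta)^2\}=3a\eta+\tfrac32\eta^2<4a\eta<\theta_0^2<2\theta_0^2-2C\nu .$$

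By Markov's inequality and step 1, the number of thin clusters is $o_p(R)$.

**4. Conclusion.** With high probability, at least $(1-q_1)R/3$ selected clusters lie in $\mathcal B$ and are neither low nor thin. Each of them has at least $\theta_0c$ p-values below $\tilde\Phi(x_0)\le q_2\theta$. So at least $\theta N$ of the $N$ p-values in the trimming stage are below $q_2\theta$, and BH retains $K\ge\theta N$ elements.

On the other hand, a given cluster has more than $\epsilon\theta c$ non-null elements with probability at most $2^ch^{\epsilon\theta c}=o(1/m)$. With high probability no cluster does, and the selected clusters contain at most $\epsilon\theta N\le\epsilon K$ non-null elements in all. Hence $V/K\ge1-\epsilon$ with high probability. □
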